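# The Price of Self-Supervision: A One-Pixel Formula for Every Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Recorrupted-to-Recorrupted (GR2R) trains denoisers without clean images, using a loss that agrees in expectation with the supervised loss at a lowered signal-to-noise ratio. It leaves open which noise distributions allow supervised performance at the true noise level, and from how many images. We answer both questions, in the minimax sense, for every known pixelwise noise distribution that depends continuously on the pixel value. With $N$ noisy images of $n$ pixels and $M$ candidate denoisers of bounded receptive field, the optimal excess risk has order $\Omega\big(\frac{\log M}{(N+1)n}\big)$, where $\Omega$ is defined by an optimization problem over a single pixel. We deduce that learning is possible exactly when almost unbiased recorruptions exist, and that the supervised rate is attainable exactly when a stable unbiased loss exists. For log-concave exponential families, the second condition holds if and only if the pixel value is a bounded holomorphic function of the natural parameter on an explicit strip. Gamma noise attains the supervised rate, while Gaussian, Poisson and log-Rayleigh noise miss it by factors that we determine.

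## 1 Introduction

Clean reference images are unavailable in much of medical, astronomical and radar imaging. Self-supervised methods replace the supervised loss by one computed from noisy data. When the noise distribution is known, the main tools are Stein's unbiased risk estimator (SURE) [4] and Recorrupted-to-Recorrupted (R2R) [2]. Monroy, Bacca and Tachella [1] extended R2R to Poisson, Gamma and binomial noise, and approximately to additive noise such as log-Rayleigh. Their experiments come close to supervised performance.

The guarantees for these methods are identities between expected losses. They do not say how many noisy images are needed, or what can be achieved for a noise model with no such identity. Tachella and Davies [7, Section 5.6] list sample complexity, including its dependence on the image size, among the open problems of the field.

This work determines what the best possible learner can do, whichever loss it uses.

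- **A formula for every noise model.** A one-pixel function $\Omega$ gives the minimax excess risk up to a constant factor for any fixed receptive field. For pixelwise denoisers on one large image, it gives the exact limit (Theorem 1).
- **Converses for R2R and SURE.** If any consistent learner exists, then almost unbiased recorruptions exist. If any learner reaches the supervised rate, then an exactly unbiased loss with controlled variance exists. Both conditions are also sufficient (Theorem 2).
- **A classification.** We characterize the log-concave exponential families that reach the supervised rate (Theorem 3). We also find the order of $\Omega$ for the five noise models treated in [1] (Theorem 4).

These results concern statistical limits. Our learner keeps a weight for every candidate denoiser, so it is not a practical training method.

## 2 Related Work

**Supervised Learning.** For images $\boldsymbol x\in[0,1]^n$ with distribution $p$, the risk of a denoiser is
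$$R_p(f)=\tfrac1n\,\mathbb E\|f(\boldsymbol y)-\boldsymbol x\|_2^2 .$$
This loss is $\frac12$-exp-concave on $[0,1]^n$. Given $N$ clean/noisy pairs, the progressive mixture rule therefore comes within $2\log M/(N+1)$, in expectation, of the best of any $M$ denoisers [17].

**Unbiased Risk Estimators.** For one pixel and a scalar denoiser $h$, the only unobservable term of the risk that involves $h$ is $x\,\mathbb E_xh(y)$. If
$$\mathbb E_x\,g(y)=x\,\mathbb E_x\,h(y)\quad\text{for all }x,\tag{1}$$
then $h^2-2g$ is an unbiased loss up to a constant. SURE, its Poisson and Gamma versions [5], and the operator formulas of [6] have this form.

**Recorruption.** R2R and GR2R draw an input $y_1$ and a target $y_2$ from $y$ and minimize $(h(y_1)-y_2)^2$. The minimizer is $\mathbb E\{x|y_1\}$, where $y_1$ is noisier than $y$. Our benchmark is always the risk at the original noise level.

**Finite-Sample Analyses.** Klug, Atik and Heckel [8] obtain a $1/N$ rate for linear subspace denoising from noisy pairs. Universal denoising [9] competes with sliding-window rules for invertible finite channels.

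Empirical Bayes theory [10] studies independent, identically distributed pixels. Sharp rates are known for Poisson and Gaussian noise [11–13], as are inequalities that bound the excess risk by the Hellinger distance between noisy distributions [12–14]. For binomial noise the posterior mean is not identifiable [10]; see [15, 16] for quantitative results. We allow general noise, dependent pixels and nonlinear denoisers.

**Proof Techniques.** Moduli of continuity characterize the estimation of a single functional [18], and regular estimability of a functional forces an influence function to exist [19]. Theorems 1 and 2 are counterparts for learning a denoiser. Our learner uses the minimax construction of exploration by optimization [20]. The exact lower bound uses a Jensen argument from one-shot information theory [21].

## 3 The Price of Self-Supervision

A *noise model* is a family of distributions $P_x$ on a standard Borel space $\mathcal Y$. It is indexed by a closed interval $\mathcal X\subseteq[0,1]$ of positive length, and $x\mapsto P_x$ is continuous in total variation. This covers exponential families, additive noise with a density, Poisson–Gaussian and Rician noise, and their clipped or quantized versions. Given $\boldsymbol x\in\mathcal X^n$, the pixels $y_i\sim P_{x_i}$ are independent.

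A class $\mathcal F$ of measurable denoisers $f:\mathcal Y^n\to[0,1]^n$ is *$r$-local* if the pixels can be colored with at most $r$ colors so that no output $f_i$ depends on another pixel with the color of $i$. Networks with a centered $(2k+1)\times(2k+1)$ receptive field are $(k+1)^2$-local, and every class is $n$-local. No smoothness is required.

A self-supervised learner maps $N\ge0$ independent noisy images to a denoiser $\hat f$, which need not belong to $\mathcal F$. Its best worst-case excess risk is
$$\mathcal E_{\rm SELF}=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{p}\ \Big\{\mathbb E\,R_p(\hat f)-\min_{f\in\mathcal F}R_p(f)\Big\}.$$
Here $\mathcal F$ ranges over $r$-local classes with at most $M\ge2$ elements, and $p$ over all distributions on $\mathcal X^n$. For a network architecture, $\log_2M$ can be taken to be the number of bits in its weights. We define $\mathcal E_{\rm SUP}$ in the same way for learners that also receive the clean training images.

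### 3.1 The One-Pixel Formula

Consider random variables $(U,B,x)$, where $U$ and $B$ take finitely many values, and draw $y\sim P_x$. The reduction in mean squared error obtained by revealing $B$ is
$$G=\mathbb E\big(\mathbb E\{x|y,B,U\}-\mathbb E\{x|y,U\}\big)^2 .$$
With $I$ denoting mutual information in nats, define
$$\Omega(t)=\sup\{\,G:\ I(B;y\,|\,U)\le t\,\}.\tag{2}$$
Thus $\Omega(t)$ measures how useful side information can be when it leaves a trace of only $t$ nats in the noisy pixel. The function is nondecreasing. It is concave because $U$ can choose between two constructions.

**Theorem 1.** *Fix a noise model and put $t=\dfrac{\log M}{(N+1)\,n}$.*

*(a) For all $N,n,M,r$, we have $\mathcal E_{\rm SELF}\le\Omega(rt)\le r\,\Omega(t)$.*

*(b) If $M\le2^n$, then $\mathcal E_{\rm SELF}\ge c\,\Omega(t)$ and $\mathcal E_{\rm SUP}\ge c\,t$, where $c>0$ depends only on the noise model.*

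*(c) If $N=0$, $r=1$, $n\to\infty$ and $t\to t_0\in(0,\infty)$, then $\mathcal E_{\rm SELF}\to\Omega(t_0)$.*

All proofs are given in Appendix A. For a fixed receptive field, the effective sample size is the total number of noisy pixels, however dependent the clean pixels are. For unrestricted denoisers, (a) gives the dimension-free bound $\Omega(\log M/(N+1))$.

### 3.2 Equivalence with Recorruption and Unbiased Losses

An *$\varepsilon$-recorruption* is a random map $y\mapsto(y_1,y_2)\in\mathcal Y\times\mathbb R$, with $y_2$ bounded, such that
$$\Big|\mathbb E_x\{(h(y_1)-y_2)^2-y_2^2\}-\mathbb E_x\{(h(y)-x)^2-x^2\}\Big|\le\varepsilon\tag{3}$$
for all $x$ and all measurable $h:\mathcal Y\to[0,1]$. Applied to the pixels of one color, it gives a loss on those pixels that needs one forward pass and has bias at most $\varepsilon$.

A noise model has a *stable unbiased loss* if there is $\kappa<\infty$ such that, for every bounded measurable $h$, some $g$ satisfies (1) and
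$$\mathbb E_x\,g(y)^2\le\kappa\,\mathbb E_x\,h(y)^2\quad\text{for all }x.\tag{4}$$
If a second, independent and unbiased exposure $y'$ of bounded variance were available, the product $y'h(y)$ would have both properties. Condition (4) therefore asks one exposure to do the work of a Noise2Noise pair [3].

**Theorem 2.** *Fix a noise model, $n$, $r$ and $2\le M\le2^n$.*

*(A) The following are equivalent:*

1. *$\mathcal E_{\rm SELF}\to0$ as $N\to\infty$.*
2. *For one pixel, the distribution of $y$ determines $\mathbb E\{x|y\}$.*
3. *An $\varepsilon$-recorruption exists for every $\varepsilon>0$.*

*(B) The following are equivalent:*

1. *$\mathcal E_{\rm SELF}=O(\mathcal E_{\rm SUP})$ as $N\to\infty$.*
2. *$\Omega(t)\le Ct$ for some $C$ and all $t\ge0$.*
3. *A stable unbiased loss exists.*

When the conditions in (B) hold, we say that self-supervision is *free*. Theorem 1 then gives $\mathcal E_{\rm SELF}\le C'r\,\mathcal E_{\rm SUP}$ for all $N$, $n$ and $M\le2^n$.

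### 3.3 Exponential Families

Let $p_\theta(y)=h_0(y)e^{\theta y}/Z(\theta)$ be a nondegenerate family of densities on $\mathbb R$ or on $\mathbb Z$. Let $(\theta_-,\theta_+)$ be the interior of $\{Z<\infty\}$. The parameter ranges over $[a,b]\subset(\theta_-,\theta_+)$, with $a<b$.

The clean pixel is $x=\xi(\theta)$, where $\xi:[a,b]\to[0,1]$ is continuous and strictly monotone. It may be the mean, as in [1], or another quantity such as an amplitude. Define the strip
$$S=\{\theta\in\mathbb C:\ \beta_-<\operatorname{Re}\theta<\beta_+\},\qquad \beta_-=\frac{\theta_-+a}{2},\quad\beta_+=\frac{\theta_++b}{2}.$$

**Theorem 3.** *Suppose $h_0$ is log-concave. Self-supervision is free if and only if $\xi$ extends to a bounded holomorphic function on $S$, with period $2\pi i$ in the integer case. The condition is necessary even without log-concavity.*

If the noise has all exponential moments, then $S=\mathbb C$, and Liouville's theorem rules out every nonconstant $\xi$. Self-supervision is therefore never free for such a family.

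## 4 Results for Specific Noise Distributions

**Theorem 4.** *As $t\to0$, the function $\Omega$ has the order shown in Table 1. The constants depend on $\mathcal X$ and on the noise parameters.*

| Model | Order of $\Omega(t)$ | Consistent learning | Free |
|---|---|---|---|
| Gamma with mean $x>0$ and $\ell\ge1$ looks | $t$ | yes | yes |
| Additive Laplace | $t$ | yes | yes |
| Additive log-Rayleigh | $t\,(\log L)^2$ | yes | no |
| Gaussian, $y\sim\mathcal N(x,\sigma^2)$ | $t\,L/\log L$ | yes | no |
| Poisson, $y/\gamma\sim\mathcal P(x/\gamma)$ | $t\,L/\log L$ | yes | no |
| Binomial, $\ell y\sim\mathrm{Bin}(\ell,x)$ | $1$ | no | no |

**Table 1: The price of self-supervision.** Here $L=\log(1/t)$.

**Non-Gaussian Additive Noise.** Log-Rayleigh noise is handled in [1] by matching three moments. The optimal learner has no error floor and loses only an iterated logarithmic factor.

**Gaussian and Poisson Noise.** The one-pixel upper bounds behind these rows are due to Chen and Wu [13] and to Jana, Polyanskiy and Wu [12]. Chen and Wu also prove sharpness in the Gaussian case. We include short proofs, and Theorem 1 turns these bounds into minimax rates for image denoisers. Poisson noise has an exactly unbiased loss, so condition (4) cannot be dropped from Theorem 2.

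**Gamma Noise.** Here $\xi(\theta)=-\ell/\theta$ is bounded on $S=\{\operatorname{Re}\theta<b/2\}$, since $b<0$. The amplitude $\sqrt{-\ell/\theta}$ is bounded there as well, but the log-intensity is not. For speckle, self-supervision is thus free for intensity and amplitude, and not free on a logarithmic scale.

## 5 Extension to General Inverse Problems

Let $\mathcal X\subseteq[0,1]^d$ be compact and convex with more than one point, and let $P_x$ be any measurement model that is continuous in total variation. For example, $y$ may consist of a random operator $\boldsymbol A$ and a noisy version of $\boldsymbol Ax$, with correlated noise.

Theorems 1 and 2 hold for such vector-valued pixels. In their proofs, $h$ and $y_2$ become vectors, and the product of two vectors is read as $\frac1d\langle\cdot,\cdot\rangle$. The functions $g_k$ in the proof of Theorem 2(A) are chosen coordinatewise. Nothing else changes.

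Treating a whole image as one pixel gives
$$c\,\Omega\Big(\frac{\log2}{N+1}\Big)\le\mathcal E_{\rm SELF}\le\Omega\Big(\frac{\log M}{N+1}\Big).$$
For each fixed $M$, this determines the rate in $N$ for every such inverse problem.

## 6 Conclusions

The function $\Omega$ determines the worst-case sample complexity of self-supervised denoising. Recorruption and stable unbiased losses characterize, respectively, consistent learning and learning at the supervised rate. We have not determined the sharp dependence on the receptive field, where our bounds differ by a factor $r$. We also leave open whether efficient training methods attain these bounds.

## Appendix A: Proofs

### Preliminaries

Fix a countable dense set $\mathcal X_0\subset\mathcal X$ and a prior $\pi_0$ on $\mathcal X_0$ that charges each of its points. Put $\mu=\int P_x\,d\pi_0$. By continuity, every $P_x$ has a density $p_x$ with respect to $\mu$, and $\{p_x\}$ is compact in $L^1(\mu)$.

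We use the following minimax theorem [22]. If $(\Phi_s)$ are convex lower semicontinuous real functions on a compact convex set $\mathcal K$, then
$$\min_{\mathcal K}\sup_s\Phi_s=\sup_\rho\min_{\mathcal K}\sum_s\rho_s\Phi_s,$$
where $\rho$ ranges over finitely supported probability vectors.

Write a pair of priors as $\pi_\pm=\bar\pi\pm\nu$, and let $p_\pm$ and $m_\pm$ be their noisy densities and posterior means. Let $\bar p$ and $\bar m$ be those of $\bar\pi$. Set
$$u=\int p_x\,d\nu,\qquad w=\int x\,p_x\,d\nu,\qquad\|F\|^2=\int\frac{|F|^2}{\bar p},$$
$$\chi=\|u\|^2,\qquad\Gamma=\|w-\bar mu\|^2,\qquad\Psi(t)=\sup\{\Gamma:\chi\le t\}.$$
The quantities $\chi$ and $\Gamma$ do not depend on the dominating measure. For every $x_0\in[0,1]$,
$$\big|\sqrt\Gamma-\|w-x_0u\|\big|\le\|u\|.\tag{5}$$

**Lemma 1.**

*(i) $\Psi(t)/t$ is nonincreasing, and $\Psi(t)\ge\Gamma_0t$ on $[0,1]$ for some $\Gamma_0>0$.*

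*(ii) $\Psi(t)\le\Omega(t)\le64\Psi(t)+4t$ for $t>0$. Hence $\Omega\asymp\Psi$ on $(0,1]$.*

*(iii) $\chi$ and $\Gamma$ are weakly continuous in $(\pi_+,\pi_-)$, and $\Psi(t)\to\Psi(0)$ as $t\to0$.*

*Proof.* Let $B$ be a uniform sign and $x\sim\pi_B$. Then $v=u/\bar p$ equals $\mathbb E\{B|y\}$, and $(w-\bar mu)/\bar p$ equals $\operatorname{Cov}(x,B|y)$. Consequently,
$$\chi=\mathbb Ev^2,\qquad\Gamma=\tfrac14\mathbb E(1-v^2)^2(m_+-m_-)^2,\qquad G=\tfrac14\mathbb E(1-v^2)(m_+-m_-)^2 .$$

(i) Replacing $\nu$ by $s\nu$, with $0\le s\le1$, multiplies both $\chi$ and $\Gamma$ by $s^2$. Two sufficiently close points $x'\ne x''$ have noisy distributions that are not mutually singular. Let $\Gamma_0>0$ be the value of $\Gamma$ for $(\delta_{x'},\delta_{x''})$, and scale this pair by $s=\sqrt t$.

(ii) The first inequality follows from $G\ge\Gamma$ and $I(B;y)\le\chi$. For the second, split according to whether $v^2\le\frac12$, and use the scaling in (i):
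$$\int p_+(m_+-m_-)^2\le2\,\mathbb E(m_+-m_-)^2\le32\Gamma+4\chi\le32\Psi(t)\Big(1+\frac\chi t\Big)+4\chi .$$
Moreover, $\chi\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+\|p_-)$.

Now take any triple admissible in (2). Apply these bounds with $\pi_+$ the law of $x$ given $(B,U)$ and $\pi_-$ its law given $U$, and average over $(B,U)$. The left side averages to $G$, and the divergence averages to $I(B;y|U)\le t$.

(iii) Since $x\mapsto p_x$ is continuous into $L^1$, weak convergence of the priors gives $L^1$ convergence of $\bar p,u,w$ and $\bar m\bar p$. The integrands of $\chi$ and $\Gamma$ are Lipschitz functions of these four quantities on the cone $|u|,|w|,|\bar m\bar p|\le\bar p$. The last claim follows from weak compactness of the set of pairs. ∎

### Proof of Theorem 1

**Part (a).** By concavity, $\Omega(rt)\le r\Omega(t)$. Also by concavity, there are $\delta,\lambda\ge0$ with $\Omega(s)\le\delta+\lambda s$ for all $s\ge0$, with equality at $s=rt$. Fix $\varepsilon>0$.

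*One pixel.* Let $q$ be a positive probability vector of length $M$, and let $h_1,\dots,h_M:\mathcal Y\to[0,1]$. We claim that there are a denoiser $\hat h$ and a positive probability vector $q'(y)$ such that
$$\sup_{x,j}\ \mathbb E_x\Big\{(\hat h(y)-x)^2-(h_j(y)-x)^2-\lambda\log\frac{q'_j(y)}{q_j}\Big\}<\delta+\varepsilon.\tag{6}$$

The pairs $(\hat h,q')$ with $q'_j\ge\eta q_j$ form a weakly compact convex subset of $L^2(\mu)^{M+1}$. On this set, each expectation in (6) is convex and norm continuous, hence weakly lower semicontinuous. By the minimax theorem, it suffices to treat a finitely supported random pair $(x,J)$.

For such a pair, choose
$$\hat h=\mathbb E\{x|y\},\qquad q'_j=(1-\eta)\,\mathbb P(J=j|y)+\eta q_j.$$
The first two terms of (6) average to at most $\Omega(I(J;y))\le\delta+\lambda I(J;y)$. The logarithm averages to at least $I(J;y)+\mathrm{KL}(P_J\|q)+\log(1-\eta)$. The value is therefore at most $\delta-\lambda\log(1-\eta)$, which proves (6) for small $\eta$.

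The solution can be chosen measurably. Fix a countable list of pairs that is $L^1(\mu)$-dense in $\{q'_j\ge1/k\ \text{for all }j\}$ for every $k$. Since (6) is strict and $\{p_x\}$ is uniformly integrable, some pair in the list satisfies it. Take the first one, noting that the supremum may be restricted to $x\in\mathcal X_0$.

*The learner.* Write $\mathcal F=\{f^1,\dots,f^M\}$. Insert the test image at a uniformly random position among the training images. For each color, start from uniform weights $q$ and visit the pixels of that color in all $N+1$ images in order. At pixel $i$:

1. Let $h_j$ be $f^j_i$ as a function of $y_i$, with the other colors fixed at their observed values.
2. Solve (6) and output $\hat h(y_i)$.
3. Replace $q$ by $q'(y_i)$.

Condition on the clean images, the noisy pixels of the other colors, and the pixels already visited. Then $q$ and the $h_j$ are fixed and $y_i\sim P_{x_i}$, so (6) applies. Within each color, the logarithms telescope to at most $\log M$. For every $j$, the expected total squared error thus exceeds that of $f^j$ by at most
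$$(N+1)\,n\,(\delta+\varepsilon)+r\lambda\log M .$$
The images are identically distributed and the test position is uniform, so the excess risk is at most $\delta+\varepsilon+\lambda rt=\Omega(rt)+\varepsilon$. Averaging the output over the test position makes the learner deterministic without increasing its risk.

**Part (b).** Take a pair of priors with $\chi\le t/32$. Split the pixels into $K=\lfloor\log_2M\rfloor\le n$ groups of size at most $2n/K$. Give each group an independent uniform sign, and draw its pixels independently from $\pi_+$ or $\pi_-$ accordingly. Let $\mathcal F$ consist of the $2^K$ corresponding posterior means. This class is 1-local.

Averaged over the signs, the excess risk at a test pixel $i$ with sign $B$ is $\mathbb E(\hat f_i-m_B(y_i))^2$. Apart from $y_i$, at most $s\le2(N+1)n/K\le4/t$ observed pixels depend on $B$. Let $Q_\pm$ be their joint densities. Since
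$$\int\sqrt{p_+p_-}=\mathbb E\sqrt{1-v^2}\ge1-\chi,$$
we have $\mathrm{TV}(Q_+,Q_-)^2\le1-(1-\chi)^{2s}\le2s\chi\le\frac14$. Therefore
$$\mathbb E(\hat f_i-m_B(y_i))^2\ge\int\min(Q_+,Q_-)\cdot\inf_h\mathbb E(h(y_i)-m_B(y_i))^2\ge\frac G2\ge\frac\Gamma2 .$$
Hence $\mathcal E_{\rm SELF}\ge\frac12\Psi(t/32)\ge\Psi(t)/64\ge c\,\Omega(t)$, by Lemma 1 and $t\le1$.

For the supervised bound, use the pair $(\delta_{x'},\delta_{x''})$ with $\nu$ scaled by $\sqrt{t/32}$. The affinity of the two priors themselves is $\sqrt{1-t/32}\ge1-t/32$. The same argument then applies with the clean training pixels revealed, and gives $\mathcal E_{\rm SUP}\ge\Gamma_0t/64$.

**Part (c).** Since $\Omega$ is continuous on $(0,\infty)$ and (a) holds, it suffices to show $\liminf\mathcal E_{\rm SELF}\ge G$ for every triple with $I=I(B;y|U)<t_0$.

Draw independent copies $U_1,\dots,U_n$ of $U$. Given these, draw all $B_i^j\sim\mathbb P(B|U_i)$ independently, for $j=1,\dots,M$. Let the $j$th image distribution be the product of the laws of $x$ given $(B^j_i,U_i)$. Its posterior mean is $f^j_i(\boldsymbol y)=\mathbb E\{x|y_i,B^j_i,U_i\}$.

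Generate the image from a uniform index $J$. For each realization of the class,
$$\mathcal E_{\rm SELF}\ge\inf_{\hat f}\tfrac1n\mathbb E\|\hat f(\boldsymbol y)-f^J(\boldsymbol y)\|_2^2=\tfrac1{2n}\mathbb E\|f^J(\boldsymbol y)-f^{J'}(\boldsymbol y)\|_2^2,$$
where $J'$ is an independent draw from the posterior of $J$. That posterior is proportional to
$$\Lambda_j=\prod_i\frac{p(y_i|B_i^j,U_i)}{p(y_i|U_i)}.$$
Average over the class. By symmetry we may take $J=1$, so
$$\mathcal E_{\rm SELF}\ge\frac{M-1}{2n}\,\mathbb E\,\frac{\Lambda_2\|f^1-f^2\|_2^2}{\sum_j\Lambda_j}\ge\frac{M-1}{2n}\,\mathbb E\,\frac{\Lambda_2\|f^1-f^2\|_2^2}{\Lambda_1+\Lambda_2+M-2}.$$
The last step is Jensen's inequality: given $(\boldsymbol U,\boldsymbol y,\boldsymbol B^1,\boldsymbol B^2)$, each $\Lambda_j$ with $j\ge3$ has mean one.

The factor $\Lambda_2$ changes the law of $\boldsymbol B^2$ to the posterior given $(\boldsymbol U,\boldsymbol y)$. Under the new measure, $\boldsymbol B^1$ and $\boldsymbol B^2$ are independent posterior samples, and the bound reads
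$$\mathcal E_{\rm SELF}\ge\mathbb E\Big\{\frac{\|f^1-f^2\|_2^2}{2n}\cdot\frac{M-1}{\Lambda_1+\Lambda_2+M-2}\Big\}.$$
The first factor is bounded and has mean $G$. By the law of large numbers, $\frac1n\log\Lambda_1$ and $\frac1n\log\Lambda_2$ tend to $I<t_0$ in probability. The second factor is at most 2 for $M\ge3$ and tends to 1 in probability. ∎

### Proof of Theorem 2

**Part (A).** Condition 2 says that $u=0$ implies $w=0$, that is, $\Psi(0)=0$. Its equivalence with condition 1 follows from Theorem 1 and Lemma 1.

*3 implies 2.* Suppose $u=0$, and integrate the difference in (3) against $\nu$. The recorrupted term and the term $h^2$ vanish, leaving $2|\int hw|\le\varepsilon$. This holds for all $h$ and $\varepsilon$, so $w=0$.

*2 implies 3.* Let $\eta\in(0,1)$. By compactness in $L^1$, there is a finite partition $A_1,\dots,A_K$ of $\mathcal Y$, with $\mu(A_k)>0$, such that every $p_x$ is within $\eta$ in $L^1$ of its cellwise average.

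A signed measure on $\mathcal X$ that annihilates all functions $x\mapsto\mathbb E_xg$, with $g$ bounded, has total mass zero. It is thus a multiple of a difference of priors with $u=0$. By condition 2, it also annihilates $x\mapsto xP_x(A_k)$. The Hahn–Banach theorem in $C(\mathcal X)$ gives bounded functions $g_k$ with
$$|\mathbb E_xg_k-xP_x(A_k)|\le\eta/K\quad\text{for all }x.$$

With probability $1-\eta$, output $(y_1,y_2)=(y,0)$. Otherwise choose $k$ uniformly, draw $y_1\sim\mu(\cdot|A_k)$, and put $y_2=Kg_k(y)/\eta$. Then $\mathbb E_xh(y_1)^2$ is within $\eta$ of $\mathbb E_xh(y)^2$. Also,
$$\mathbb E_x\,h(y_1)y_2=\sum_k\mathbb E_\mu\{h|A_k\}\,\mathbb E_xg_k$$
is within $2\eta$ of $x\,\mathbb E_xh$. This is a $5\eta$-recorruption.

**Part (B).** Theorem 1 shows that condition 2 implies condition 1. Conversely, condition 1, Theorem 1(b) and the bound $\mathcal E_{\rm SUP}\le2\log M/(N+1)=2nt$ give $\Omega(t)\le Ct$ along a sequence $t\to0$. Concavity and monotonicity extend this to all $t$.

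*3 implies 2.* Apply (1) and (4) to the bounded function $h=w/\bar p$. This gives
$$\|w\|^2=\int hw=\int gu\le\sqrt\kappa\,\|w\|\,\|u\|.$$
By (5), $\Gamma\le(\sqrt\kappa+1)^2\chi$, and Lemma 1 gives condition 2.

*2 implies 3.* By Lemma 1, $\Gamma\le C\chi$ for every pair. Fix a prior $\bar\pi$ and let $\nu=\varphi\bar\pi$ with $\varphi$ bounded. If $\varphi$ has mean zero, scaling gives $\|w-\bar mu\|\le\sqrt C\|u\|$. Adding a constant to $\varphi$ leaves $w-\bar mu$ unchanged and does not decrease $\|u\|$. So for all bounded $\varphi$,
$$\|w\|\le\sqrt\kappa\,\|u\|,\qquad\kappa=(\sqrt C+1)^2 .$$

Fix a bounded $h$. The map $u\mapsto\int hw$ is therefore a well-defined bounded linear functional. By the Riesz theorem, there is $g$ with
$$\int gu=\int hw\ \text{ for all }\varphi,\qquad\int g^2\bar p\le\kappa\int h^2\bar p .$$
In particular, (1) holds at every atom of $\bar\pi$. It remains to find one $g$ that works for all $x$.

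Take $\bar\pi$ proportional to $\rho+\eta\pi_0$, where $\eta>0$ and $\rho$ is a finitely supported prior on $\mathcal X_0$. We obtain $g$ satisfying (1) on $\mathcal X_0$ and
$$\sum_x\rho_x\Phi_x(g)\le0,\qquad\Phi_x(g)=\mathbb E_x(g^2-\kappa h^2)+\eta\int(g^2-\kappa h^2)\,d\mu .$$
For fixed $\eta$, all these functions lie in one ball of $L^2(\mu)$. Since $p_x\le1/\pi_0(x)$ for $x\in\mathcal X_0$, the functions in this ball that satisfy (1) on $\mathcal X_0$ form a weakly compact convex set. The minimax theorem gives $g_\eta$ in this set with $\Phi_x(g_\eta)\le0$ for all $x\in\mathcal X_0$.

Averaging over $\pi_0$ yields $\int g_\eta^2\,d\mu\le\kappa\int h^2\,d\mu$. A weak limit point $g$ as $\eta\to0$ thus exists, and it satisfies (1) and (4) on $\mathcal X_0$. Truncation and continuity in total variation extend (4) to $\mathcal X$. This uniform second-moment bound makes $x\mapsto\mathbb E_xg$ continuous, so (1) extends as well. ∎

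### Proof of Theorem 3

**Necessity.** Let $h$ be bounded and let $g$ satisfy (1) and (4). Write $\tilde g(\theta)=\int g\,e^{\theta y}h_0$, and define $\tilde h$ likewise. For $\theta_0\in[a,b]$,
$$\tilde g(\theta)=Z(\theta_0)\,\mathbb E_{\theta_0}\{g\,k_\theta\},\qquad k_\theta(y)=e^{(\theta-\theta_0)y}.$$
We have $k_\theta\in L^2(P_{\theta_0})$ whenever $2\operatorname{Re}\theta-\theta_0\in(\theta_-,\theta_+)$. As $\theta_0$ varies, these strips cover $S$. Thus $\tilde g$ and $\tilde h$ are holomorphic on $S$, and periodic in the integer case.

Equation (1) says that $\tilde g=\xi\tilde h$ on $[a,b]$. Taking $h=1$ extends $\xi$ meromorphically to $S$, and the identity then holds on $S$ for every $h$. If $\theta$ is not a pole, (4) and the Cauchy–Schwarz inequality give
$$|\xi(\theta)|\,|\mathbb E_{\theta_0}\{hk_\theta\}|\le\sqrt\kappa\,\|h\|_{L^2(P_{\theta_0})}\|k_\theta\|_{L^2(P_{\theta_0})}.$$
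Let $h$ approach the real or the imaginary part of $k_\theta$, whichever has the larger norm. This gives $|\xi(\theta)|\le\sqrt{2\kappa}$. Hence $\xi$ has no poles and is bounded on $S$.

**Sufficiency.** Since $\xi$ is not constant, $S\ne\mathbb C$, so $h_0$ has unbounded support. By (5) and Lemma 1, it suffices to prove $\|w\|\le C\|u\|$ for finitely supported priors, with $C$ independent of the priors.

Let $\mathcal V$ be the complex span of the functions $e^{\theta y}$, where $\theta$ ranges over the atoms of $\bar\pi$. Put $\bar F=\bar p/h_0\in\mathcal V$. Give $\mathcal V$ the squared norm $\int|F|^2W$, where $W=h_0/\bar F$.

The derivative $D$ acts on $\mathcal V$ diagonally, with eigenvalues in $[a,b]$. The functions $F=u/h_0$ and $\xi(D)F=w/h_0$ have norms $\|u\|$ and $\|w\|$. We must therefore bound $\|\xi(D)\|$.

Suppose $\theta_+<\infty$. For $s>0$, taken to be an integer in the integer case,
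$$h_0(y+s)\ge e^{-\theta_+s}h_0(y).$$
Otherwise log-concavity would force the right tail of $h_0$ to decay at an exponential rate above $\theta_+$, and $Z$ would be finite beyond $\theta_+$. Also $\bar F(y+s)\le e^{bs}\bar F(y)$. Together these give $W(y)\le e^{2\beta_+s}W(y+s)$.

Since $e^{sD}$ is translation by $s$, this inequality and its mirror image yield
$$\|e^{sD}\|\le e^{s\beta_+},\qquad\|e^{-sD}\|\le e^{-s\beta_-}.\tag{7}$$

*Real case.* Differentiating (7) at $s=0$ shows that the numerical range of $D$ lies in the closure of $S$. The Crouzeix–Palencia theorem [23] states that, for a matrix $A$ and a function $\psi$ holomorphic near its numerical range, $\|\psi(A)\|$ is at most $1+\sqrt2$ times the supremum of $|\psi|$ on that range. Apply it to $A=a+\varrho(D-a)$ and let $\varrho\uparrow1$. For every bounded holomorphic $\psi$ on $S$, we get
$$\|\psi(D)\|\le(1+\sqrt2)\sup_S|\psi|.\tag{8}$$
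Taking $\psi=\xi$ proves the claim.

*Integer case.* By periodicity, $\xi$ is a bounded holomorphic function of $e^\theta$ on an annulus. Splitting its Laurent series gives $\xi(\theta)=\psi_1(e^\theta)+\psi_2(e^{-\theta})$. The functions $\psi_1$ and $\psi_2$ are bounded and holomorphic on the discs of radii $e^{\beta_+}$ and $e^{-\beta_-}$, and constant if that radius is infinite.

Von Neumann's inequality bounds $\|\psi(A)\|$ by the supremum of $|\psi|$ on a disc about zero of radius at least $\|A\|$. With (7) at $s=1$, it gives $\|\xi(D)\|\le\sup|\psi_1|+\sup|\psi_2|$. ∎

### Proof of Theorem 4

By Lemma 1 we may estimate $\Psi$, and we always have $\Psi(t)\gtrsim t$. The Gamma case follows from Theorem 3, as explained in Section 4.

**Binomial case.** Let $\nu$ be a normalized finite difference of order $\ell+1$ supported in $\mathcal X$, and let $\bar\pi=|\nu|$. Each $p_x(y)$ is a polynomial of degree $\ell$ in $x$, so $u=0$. However, $\int x^{\ell+1}d\nu\ne0$, so $w\ne0$. Hence $\Psi(0)>0$.

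**Laplace case.** Let the noise have scale $s$, and put $H(x)=\mathbb E_xh$ for all $x\in\mathbb R$. Then $H-s^2H''=h$ almost everywhere. Choose a smooth, compactly supported $\varphi$ with $\varphi(x)=x$ on $[0,1]$, and set
$$g=\varphi H-s^2(\varphi H)''=\varphi h-s^2(\varphi''H+2\varphi'H').$$
Then $\mathbb E_xg=\varphi(x)H(x)$, which gives (1). On the support of $\varphi$, both $|H|$ and $|H'|$ are at most $C\,\mathbb E_x|h|$ for every $x\in[0,1]$. This gives (4).

**Poisson upper bound.** In terms of the count $z=y/\gamma$, we have $xp_x(z)=\gamma(z+1)p_x(z+1)$. Hence $w(z)=\gamma(z+1)u(z+1)$ and $\bar p(z)\ge\gamma(z+1)\bar p(z+1)$. Use these for $z<k$, and use $|w|\le\bar p$ for $z\ge k$:
$$\|w\|^2\le\gamma k\chi+\mathbb P(z\ge k)\le\gamma k\chi+\gamma^{-k}/k!.$$
Taking $k=\lceil CL/\log L\rceil$ and applying (5) gives the bound.

**Gaussian upper bound.** We use a recursion in the spirit of [14]. The operator $A=\sigma^2\partial_y+y$ satisfies $Ap_x=xp_x$. Its formal adjoint for $\|\cdot\|$ is $A^*=-\sigma^2\partial_y+\bar m$, and
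$$AA^*-A^*A=\sigma^2+\operatorname{Var}(x|y)\le s:=\sigma^2+1 .$$
Let $u_j=A^ju=\int x^jp_x\,d\nu$ and $a_j=\|u_j\|^2\le1$. All derivatives of $u_j$ are bounded by a polynomial times $\bar p$, which justifies integration by parts. Thus
$$a_j^2=\langle u_{j-1},A^*u_j\rangle^2\le a_{j-1}(a_{j+1}+sa_j).$$
So the ratio $a_j/a_{j-1}$ decreases by at most $s$ at each step. If $a_1>2sk\,a_0$, then $1\ge a_{k+1}\ge(sk)^ka_1$. In either case,
$$\|w\|^2=a_1\le2sk\chi+k^{-k}.$$
Choose $k$ as in the Poisson case.

**Gaussian and Poisson lower bounds.** Let $V(x)$ be the noise variance, let $x_0$ be the midpoint of $\mathcal X$, and put $V=V(x_0)$. The normalized Hermite or Charlier polynomials $e_j$ form an orthonormal basis of $L^2(P_{x_0})$, with
$$\mathbb E_xe_j=\frac{(x-x_0)^j}{\sqrt{j!\,V^j}}.$$
Expanding $e_j$ in the corresponding basis at $x$ gives
$$\mathbb E_xe_j^2=\sum_{i=0}^j\binom ji\frac{V(x)^i(x-x_0)^{2(j-i)}}{(j-i)!\,V^j}\le\Big(\frac{V(x)+(x-x_0)^2}{V}\Big)^j.\tag{9}$$

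For large $k$, take
$$\nu=2^{-k-1}\sum_{j=0}^k(-1)^{k-j}\binom kj\delta_{x_0+j/k^2},\qquad\bar\pi=\tfrac12\delta_{x_0}+|\nu|.$$
The moments $c_j=\int(x-x_0)^jd\nu$ vanish for $j<k$, and $c_k=2^{-k-1}k!\,k^{-2k}$. The mean value theorem for finite differences gives
$$|c_{k+i}|\le\binom{k+i}{i}k^{-i}c_k\le2^ic_k.$$

Put $s_k=c_k^2/(k!\,V^k)$, which is at least $k^{-5k}$ for large $k$. Since $\bar p\ge p_{x_0}/2$, Parseval's identity gives
$$\chi\le2\sum_j\frac{c_j^2}{j!\,V^j}\le Cs_k.$$
By (9), $\int e_{k-1}^2\bar p\le C$. Therefore
$$\|w-x_0u\|^2\ge C^{-1}\Big(\int e_{k-1}(w-x_0u)\Big)^2=C^{-1}kVs_k .$$
By (5), $\Gamma\ge cks_k$ for large $k$. Since $\Psi(t)/t$ is nonincreasing, $\Psi(t)\ge c'kt$ whenever $t\le k^{-5k}$. This allows $k\asymp L/\log L$.

**Log-Rayleigh case.** Up to a known shift, $y=x+\sigma\log E$, where $E$ is standard exponential. Let $x_1=\max\mathcal X$. Then $z=e^{(y-x_1)/\sigma}$ is exponential with mean $1-\zeta$, where $\zeta\in[0,\zeta_1]$, $\zeta_1<1$, and
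$$x=x_1-\sigma\sum_{i\ge1}\zeta^i/i .$$

*Upper bound.* The natural parameter is $\theta=-1/(1-\zeta)$, and the strip $S=\{\operatorname{Re}\theta<-\frac12\}$ corresponds to $|\zeta|<1$. The series truncated at degree $k$ is bounded there by $C(1+\log k)$. Its error on $[0,\zeta_1]$ is at most $C\zeta_1^k$. By (8), (5) and Lemma 1(iii),
$$\sqrt\Gamma\le C(1+\log k)\sqrt\chi+C\zeta_1^k .$$
Taking $k=\lceil CL\rceil$ gives $\Psi(t)\lesssim t(\log L)^2$.

*Lower bound.* Let $p_0$ be the density at $\zeta=0$. The Laguerre polynomials $e_j$ form an orthonormal basis of $L^2(p_0)$ and satisfy $\mathbb E_\zeta e_j=\zeta^j$. For large $k$, put $\tau=12^{-k}/k$. Let $\nu_0$ be the signed measure on $\{0,\tau,\dots,k\tau\}$ whose moments in $\zeta$ are $c_0=0$ and $c_1=\dots=c_k=1$.

Lagrange interpolation bounds the total variation of $\nu_0$ by $(4/\tau)^k/k!$. Hence $|c_{k+i}|\le(4e)^k12^{-ki}$, and $\sum_{i\ge1}|c_{k+i}|\le1$.

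Choose $\eta$ so that $\nu=\eta\nu_0$ has total variation $\frac12$. Then $\eta\ge e^{-Ck^2}$. With $\bar\pi=\frac12\delta_0+|\nu|$, we have $p_0/2\le\bar p\le2p_0$. Parseval's identity gives $\chi\le2\eta^2(k+1)$.

For $h=e_1+\dots+e_k$, we have $\int h^2\bar p\le2k$ and
$$\int h\,(x_1u-w)=\eta\sigma\sum_{j=1}^k\sum_{i\ge1}\frac{c_{i+j}}{i}\ge\eta\sigma\sum_{j=1}^k\Big(\sum_{i=1}^{k-j}\frac1i-1\Big)\ge c\,\eta\,k\log k .$$
By the Cauchy–Schwarz inequality and (5), $\Gamma\ge c\,\eta^2k\log^2k$ for large $k$. Thus $\Psi(t)\ge c\,t\log^2k$ whenever $t\le e^{-C'k^2}$. Taking $k\asymp\sqrt L$ gives $\Psi(t)\gtrsim t(\log L)^2$. ∎
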